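# A Short Proof for Deterministic Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, György and Szepesvári (2015) showed that the mixing matrix in noisy independent component analysis can be recovered in polynomial time, without tuning, even from deterministic sources. The error is linear in the deviation of the signals from the model and polynomial in the problem parameters. We give a short, complete proof of their theorem with explicit constants. The algorithm divides one random contraction of the fourth cumulant by its partial trace. Its analysis consists of one exact identity, one union bound and Gershgorin's theorem.

## 1. Introduction

Independent component analysis (ICA) seeks the columns of a nonsingular $d\times d$ matrix $A$, up to order and scale, from observations of

$$X=AS+\epsilon. \tag{1}$$

Here $S$ has independent non-Gaussian coordinates and $\epsilon$ is Gaussian noise of unknown covariance $\Sigma$. Theorem 3.2 of Huang, György and Szepesvári (2015), henceforth HGS, provides an algorithm with error $O(1/\sqrt T)$ on $T$ samples and polynomial dependence on the other parameters. It also covers arbitrary signals whose time averages approximately follow (1).

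HGS start from the method of Hsu and Kakade (2013), which diagonalizes the quotient of two random Hessians of the fourth cumulant. The obstacle is the spacing of the eigenvalues, which are squared ratios of Gaussian variables. HGS overcome it by quasi-whitening with the square root of a third random Hessian, following Arora et al. (2012), and then bounding the spacing of squared Cauchy variables. The estimation error has to be followed through the square root, its inverse, two further Hessians and their quotient. They also give a recursive variant based on Vempala and Xiao (2014). (We compare with the argument as outlined by HGS, who defer the details; see also Huang, 2017.)

The simplest other route we know is the robust analysis of Jennrich's algorithm (Harshman, 1970; Leurgans et al., 1993), due to Goyal et al. (2014) and Bhaskara et al. (2014) and surveyed by Vijayaraghavan (2020). It needs no whitening, but it still divides one random matrix by another. One shows that the random denominator is well conditioned, separates ratios of random variables, bounds the perturbation of an inverse and of a product, and then perturbs the eigenvalues and eigenvectors.

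We use the fact that a tensor of order four supplies a denominator that is not random, namely its partial trace. The numerator is its contraction with one bounded random matrix $G$. This removes three parts of the earlier arguments.

- The smallest singular value of the denominator is bounded directly from its formula. No whitening, conditioning event or Gaussian tail bound is needed.
- The eigenvalues are linear in $G$. Separating them only requires the probability that a uniform variable falls in an interval.
- The empirical inverse is never compared with the true one. A single identity, (7) below, gives each row of the error, and these rows locate both the eigenvalues and the eigenvectors.

The ingredients have precedents. Contracting the cumulant with a matrix is classical (Cardoso, 1999). Belkin et al. (2013) use the partial trace for quasi-whitening, and Voss et al. (2015) use its inverse in a fixed-point iteration with deflation. A fixed denominator with linear eigenvalues appears in Chang (1996), Mossel and Roch (2006) and Anandkumar et al. (2012). Their denominator is a second moment, which in (1) is corrupted by $\Sigma$. The residual in (7) is familiar from first-order perturbation of matrix pencils (e.g., He and Kressner, 2024), and Gershgorin's theorem is standard in robust tensor decomposition. Our contribution is to combine these into a short proof of the whole theorem.

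Section 2 gives the assumptions and Section 3 states the theorem. Section 4 bounds the error of the algorithm by that of the empirical cumulant, and Section 5 bounds the latter.

### 1.1. Notation

We write $A_i$ for the $i$th column of $A$, and $\sigma_{\min},\sigma_{\max}$ for its extreme singular values. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, and the largest absolute entry of an array by $\|\cdot\|_{\max}$. For a tensor $\mathcal Z$ of order four and a matrix $H$, let $\mathcal Z[H]$ be the matrix with entries $\mathcal Z[H]_{kl}=\sum_{i,j}H_{ij}\mathcal Z_{ijkl}$. Then

$$\|\mathcal Z[H]\|_2\le d\,\|\mathcal Z\|_{\max}\sum_{i,j}|H_{ij}|. \tag{2}$$

For a random vector $X$ with moments $m_{ij}=\mathbb E[X_iX_j]$ and $m_{ijkl}=\mathbb E[X_iX_jX_kX_l]$, define the symmetric tensor

$$(\mathcal K_X)_{ijkl}=m_{ijkl}-m_{ij}m_{kl}-m_{ik}m_{jl}-m_{il}m_{jk}. \tag{3}$$

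This is the fourth cumulant when $X$ is centered, and we use the same formula when it is not. The average over $t=1,\dots,T$ is denoted by $\hat{\mathbb E}$. For a signal $u$, the tensor $\mathcal K_u$ is given by (3) with $\hat{\mathbb E}$ in place of $\mathbb E$.

## 2. The ICA Problem

The observations are

$$x(t)=As(t)+\epsilon(t),\qquad t=1,\dots,T,$$

where $s(t)\in[-C,C]^d$ and $C\ge1$. The assumptions involve two numbers, $L\ge1$ and $g=g(T)\ge0$. The first says that the noise resembles a centered Gaussian.

**Assumption 2.1.** The noise satisfies

1. $\|\hat{\mathbb E}[\epsilon]\|_{\max}\le g$;
2. $\|\hat{\mathbb E}[\epsilon^{\otimes2}]\|_{\max}\le L$ and $\|\hat{\mathbb E}[\epsilon^{\otimes3}]\|_{\max}\le L$;
3. $\|\mathcal K_\epsilon[\eta\eta^\top]\|_{\max}\le g\|\eta\|_2^2$ for all $\eta\in\mathbb R^d$.

The second says that it is nearly independent of the sources.

**Assumption 2.2.** For all monomials $p,q$ with $\deg p+\deg q\le4$,

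$$\big|\hat{\mathbb E}[p(As)q(\epsilon)]-\hat{\mathbb E}[p(As)]\,\hat{\mathbb E}[q(\epsilon)]\big|\le g.$$

**Remark 2.3.** These conditions follow from Assumptions 2.1 and 2.3 of HGS at time $T$ (take $i_2=0$ in the latter), because the Frobenius norm bounds every entry. Increasing $L$ if necessary ensures $L\ge1$.

## 3. Main Results

Let $\mu$ be any product distribution on $\mathbb R^d$ such that $S\sim\mu$ has mean zero and finite, nonzero cumulants $\kappa_i=\mathbb E[S_i^4]-3(\mathbb E[S_i^2])^2$. Their signs may differ. Put $\kappa_{\min}=\min_i|\kappa_i|$. As in HGS, the distance of the sources from $\mu$ is

$$D_4=\max_p\big|\hat{\mathbb E}[p(s)]-\mathbb E[p(S)]\big|,$$

where $p$ ranges over the monomials of degree up to four. In the *stochastic setting*, the $s(t)$ are i.i.d. with law $\mu$, and the $\epsilon(t)$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the sources.

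The reconstruction error of an estimate $\hat A$ is

$$\operatorname{err}(\hat A)=\min_{\pi}\ \max_k\ \min_{c_k\in\mathbb R}\|c_k\hat A_{\pi(k)}-A_k\|_2,$$

where $\pi$ ranges over permutations. It never exceeds $\sigma_{\max}$, and once it is below $\sigma_{\min}$ the optimal scalars $c_k$ are nonzero. Finally, set

$$R=1+d\sigma_{\max},\qquad Q=\frac{8d^7\sigma_{\max}^3}{\kappa_{\min}\sigma_{\min}^6}.$$

**Theorem 3.1.** *Algorithm 1 takes only the observations as input and has complexity $O(d^2T+d^3)$. For every $T\ge1$ and $\delta\in(0,1)$, its output has the following properties.*

*(i) Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat A)\le\Big(\sigma_{\max}+\frac{145R^4C^3L^2Q}{\delta}\Big)\big(D_4+g(T)\big).$$

*(ii) In the stochastic setting, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat A)\le\frac{28d^4\,(RC+1+\|\Sigma\|_2)^4\,Q}{\delta^2\sqrt T}.$$

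**Remark 3.2.** Theorem 3.2 of HGS asserts complexity $O(d^3T)$ and an error of at most a polynomial times $D_4+g(T)+g^2(T)$, provided $T$ is large and $D_4$ is small. Part (i) implies this, and those two provisos now serve only to make the bound small. As is needed for their algorithms too, we count arithmetic operations and charge $O(d^3)$ for an eigendecomposition.

**Remark 3.3.** The stochastic bound printed in HGS omits $\|\Sigma\|_2$ from its numerator, although $\|\Sigma\|_2$ enters their general bound through $L$. Part (ii) restores it. Appendix A shows that no estimator satisfies the bound without it.

## 4. Estimating Moments: the Partial Trace Algorithm

In the model (1), the fourth cumulant of the observations is

$$\mathcal K=\sum_{i}\kappa_iA_i^{\otimes4},\qquad\text{so that}\qquad \mathcal K[H]=\sum_i\kappa_i\,(A_i^\top HA_i)\,A_iA_i^\top. \tag{4}$$

We take (4) as the definition of $\mathcal K$; its relation to the data is proved in Section 5. The partial trace $\mathcal K[I]=A\operatorname{diag}(\kappa_i\|A_i\|_2^2)A^\top$ has smallest singular value at least $\beta:=\kappa_{\min}\sigma_{\min}^4$. For any matrix $G$ we have $\mathcal K[G]\,\mathcal K[I]^{-1}=A\Lambda A^{-1}$, where

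$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_i=a_i^\top Ga_i,\qquad a_i=A_i/\|A_i\|_2.$$

The algorithm forms this quotient from the data.

> **Algorithm 1** Partial trace ICA
>
> **input** $x(1),\dots,x(T)$.
>
> **output** An estimate $\hat A$.
>
> 1. Draw $G\in\mathbb R^{d\times d}$ with independent entries uniform on $[-1,1]$.
> 2. Compute $\hat M=\mathcal K_x[G]\,\mathcal K_x[I]^{-1}$.
> 3. Return a matrix whose columns are real eigenvectors of $\hat M$, one for each eigenvalue.
>
> If $\mathcal K_x[I]$ is singular, or $\hat M$ does not have $d$ distinct real eigenvalues, return $I$.

The tensor $\mathcal K_x$ is never formed. With $V=\hat{\mathbb E}[xx^\top]$, definition (3) gives

$$\mathcal K_x[H]=\hat{\mathbb E}[(x^\top Hx)\,xx^\top]-\operatorname{tr}(HV)\,V-V(H+H^\top)V, \tag{5}$$

which takes $O(d^2T+d^3)$ operations.

### 4.1. Analysis of the Algorithm

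We use Gershgorin's theorem in the following form (Horn and Johnson, 2013, Theorem 6.1.1). If the discs $\{z\in\mathbb C:|z-N_{ii}|\le\sum_{j\ne i}|N_{ij}|\}$ of a square matrix $N$ are pairwise disjoint, then each contains exactly one eigenvalue of $N$, counted with multiplicity.

**Proposition 4.1.** *Fix any observations and let $\zeta=\|\mathcal K_x-\mathcal K\|_{\max}$. With probability at least $1-\delta$ over $G$, we have $\operatorname{err}(\hat A)\le Q\zeta/\delta$.*

*Proof.* Put

$$\chi=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad\gamma=\frac{\delta}{d^3\chi},\qquad\rho=\frac{4d^{7/2}\chi\zeta}{\beta}.$$

The claimed bound equals $2\sqrt d\,\sigma_{\max}\rho/\gamma$. Since $\operatorname{err}(\hat A)\le\sigma_{\max}$ always, we may assume $\rho<\gamma/2$. Let $b_i^\top$ be the $i$th row of $A^{-1}$, so $\|b_i\|_2\le1/\sigma_{\min}$.

*The gap.* Fix $i\ne j$ and let $H=a_ia_i^\top-a_ja_j^\top$, so that $\lambda_i-\lambda_j=\sum_{k,l}H_{kl}G_{kl}$. From $Hb_i=a_i/\|A_i\|_2$ we get $\|H\|_2\ge1/\chi$, so some entry satisfies $|H_{kl}|\ge1/(d\chi)$. Given all entries of $G$ other than $G_{kl}$, the difference $\lambda_i-\lambda_j$ is uniform on an interval of length at least $2/(d\chi)$. Hence $\mathbb P(|\lambda_i-\lambda_j|<\gamma)\le d\chi\gamma=\delta/d^2$. With probability at least $1-\delta$, therefore,

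$$|\lambda_i-\lambda_j|\ge\gamma\quad\text{for all }i\ne j. \tag{6}$$

We work on this event.

*The identity.* Let $\mathcal E=\mathcal K_x-\mathcal K$. By (2), $\|\mathcal E[I]\|_2\le d^2\zeta\le\rho\beta<\beta/2$. Thus $\mathcal K_x[I]$ is invertible and $\|\mathcal K_x[I]^{-1}\|_2\le2/\beta$.

By (4) and the definition of $\lambda_i$,

$$b_i^\top\mathcal K[G-\lambda_iI]=\kappa_i\big(A_i^\top(G-\lambda_iI)A_i\big)A_i^\top=0.$$

Since $\hat M-\lambda_iI=\mathcal K_x[G-\lambda_iI]\,\mathcal K_x[I]^{-1}$, the $i$th row of $F:=A^{-1}\hat MA-\Lambda$ is

$$b_i^\top(\hat M-\lambda_iI)A=b_i^\top\,\mathcal E[G-\lambda_iI]\;\mathcal K_x[I]^{-1}A. \tag{7}$$

We have $|\lambda_i|\le\|G\|_2\le d$, so (2) gives $\|\mathcal E[G-\lambda_iI]\|_2\le2d^3\zeta$. The row (7) therefore has Euclidean norm at most $4d^3\chi\zeta/\beta$, and

$$\sum_j|F_{ij}|\le\rho\quad\text{for all }i. \tag{8}$$

*The eigenvectors.* By (8), the $k$th Gershgorin disc of $\Lambda+F$ lies within distance $\rho$ of $\lambda_k$. By (6) the discs are disjoint, so the $k$th contains exactly one eigenvalue $\theta_k$. The matrix is real and the disc is symmetric under conjugation, so $\theta_k$ is real.

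Let $z$ be a real eigenvector for $\theta_k$, scaled so that an entry of largest absolute value equals $1$. For $i\ne k$, the equation $(\theta_k-\lambda_i)z_i=(Fz)_i$ gives

$$|z_i|\le\frac{\rho}{\gamma-\rho}\le\frac{2\rho}{\gamma}<1.$$

Hence $z_k=1$ and $\|Az-A_k\|_2\le2\sqrt d\,\sigma_{\max}\rho/\gamma$. The vector $Az$ is an eigenvector of $\hat M$ for the simple eigenvalue $\theta_k$, so it is a multiple of a column of $\hat A$. Different $k$ give different columns. ∎

## 5. The Error of the Empirical Cumulant

It remains to bound $\zeta$. For independent random vectors $U,Y$ with finite fourth moments and $\mathbb E[U]=0$,

$$\mathcal K_{U+Y}=\mathcal K_U+\mathcal K_Y+4\operatorname{Sym}\big(\mathbb E[U^{\otimes3}]\otimes\mathbb E[Y]\big), \tag{9}$$

where $\operatorname{Sym}$ averages over permutations of the four indices. Indeed, a symmetric tensor is determined by its quartic form. With $u=\eta^\top U$ and $y=\eta^\top Y$, the binomial theorem gives the required equality of forms:

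$$\mathbb E(u+y)^4-3\big(\mathbb E(u+y)^2\big)^2=\big[\mathbb Eu^4-3(\mathbb Eu^2)^2\big]+\big[\mathbb Ey^4-3(\mathbb Ey^2)^2\big]+4\,\mathbb Eu^3\,\mathbb Ey.$$

Applying (9) repeatedly to the independent centered vectors $A_iS_i$ shows that $\mathcal K_{AS}=\mathcal K$ for $S\sim\mu$.

**Proposition 5.1.** *Under Assumptions 2.1 and 2.2, if $\Delta:=D_4+g\le1$, then $\zeta\le145R^4C^3L^2\Delta$.*

*Proof.* Draw $S\sim\mu$ and, independently, $Y$ from the empirical distribution of the noise. We compare both $\mathcal K$ and $\mathcal K_x$ with $\mathcal K_X$, where $X=AS+Y$. Each row of $A$ has absolute sum at most $R$. So for a monomial $p$ of degree at most $n\le4$,

$$\big|\hat{\mathbb E}[p(As)]-\mathbb E[p(AS)]\big|\le R^nD_4,\qquad\big|\mathbb E[p(AS)]\big|\le2R^nC^n. \tag{10}$$

*Comparison with $\mathcal K$.* Let $\eta_\pm=e_i\pm e_j$, where $e_i,e_j$ are coordinate vectors. The $(k,l)$ entry of $\mathcal K_Y[\eta_+\eta_+^\top]-\mathcal K_Y[\eta_-\eta_-^\top]$ is $4(\mathcal K_Y)_{ijkl}$, and $\|\eta_+\|_2^2+\|\eta_-\|_2^2=4$. Assumption 2.1 thus gives $\|\mathcal K_Y\|_{\max}\le g$. By (9) and (10),

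$$\|\mathcal K_X-\mathcal K\|_{\max}\le g+8R^3C^3g\le9R^3C^3\Delta.$$

*Comparison with $\mathcal K_x$.* A moment of $x$ of order $n\in\{2,4\}$ expands into $2^n$ terms $\hat{\mathbb E}[p(As)q(\epsilon)]$ with $\deg p+\deg q=n$. The corresponding term for $X$ is $\mathbb E[p(AS)]\,\hat{\mathbb E}[q(\epsilon)]$. By Assumption 2.2, the two differ by at most

$$g+\big|\hat{\mathbb E}[p(As)]-\mathbb E[p(AS)]\big|\cdot\big|\hat{\mathbb E}[q(\epsilon)]\big|\le R^nL\Delta.$$

Here the product vanishes if $\deg q=4$, since then $p=1$. Otherwise we use (10) and $|\hat{\mathbb E}[q(\epsilon)]|\le L$.

So the fourth moments of $x$ and $X$ differ by at most $16R^4L\Delta$, and the second moments by at most $4R^2L\Delta$. The second moments of $X$ are at most $2R^2C^2+L\le3R^2C^2L$ in absolute value, and hence those of $x$ are at most $7R^2C^2L$. Each of the three products in (3) therefore changes by at most $40R^4C^2L^2\Delta$. Adding all the contributions gives the constant $9+16+120=145$. ∎

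**Proposition 5.2.** *In the stochastic setting, $\mathbb E[\zeta]\le7d^4B^4/\sqrt T$, where $B=RC+1+\|\Sigma\|_2$.*

*Proof.* Let $X$ be distributed as $x(1)$. A centered Gaussian has zero fourth cumulant, so $\mathcal K_X=\mathcal K$ by (9). Each coordinate of $X$ has $L^8$ norm at most $RC+105^{1/8}\|\Sigma\|_2^{1/2}\le B$.

Write $m$ for the moments of $X$ and $\hat m$ for the sample moments. Hölder's inequality and the independence of the samples give

$$\|\hat m_{ijkl}-m_{ijkl}\|_{L^2}\le\frac{B^4}{\sqrt T},\qquad\|\hat m_{ij}-m_{ij}\|_{L^2}\le\frac{B^2}{\sqrt T},\qquad|m_{ij}|\le\|\hat m_{ij}\|_{L^2}\le B^2.$$

By Cauchy–Schwarz, $\mathbb E|\hat m_{ij}\hat m_{kl}-m_{ij}m_{kl}|\le2B^4/\sqrt T$. Each of the $d^4$ entries of $\mathcal K_x-\mathcal K$ thus has expected absolute value at most $7B^4/\sqrt T$. ∎

*Proof of Theorem 3.1.* The complexity follows from (5).

For (i), combine Propositions 4.1 and 5.1 when $D_4+g\le1$. Otherwise the claimed bound exceeds $\sigma_{\max}$ and holds automatically.

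For (ii), Proposition 5.2 and Markov's inequality give $\zeta\le14d^4B^4/(\delta\sqrt T)$ with probability at least $1-\delta/2$. Now condition on the observations and apply Proposition 4.1 with $\delta/2$ in place of $\delta$. ∎

## 6. Conclusions

The guarantee of HGS is achieved by a single eigendecomposition, without whitening or recursion. Dividing by the partial trace makes the eigenvalues linear in the randomness, and identity (7) then reduces the perturbation analysis to a bound on row sums. The argument uses only real matrices, whatever the signs of the source cumulants. We have not tried to optimize the exponents.

## Appendix A. The Dependence on the Noise Level

This appendix justifies Remark 3.3 by a standard two-point argument. It is not used in the proof of Theorem 3.1.

**Proposition A.1.** *Let $d=2$, let the sources be independent uniform signs, and let $\Sigma=\tau^2I$ with $\tau>0$. For every $T\ge\tau^2$ and every estimator, there is an orthogonal $A$ for which $\operatorname{err}(\hat A)>\tau/(8\sqrt T)$ with probability greater than $1/4$.*

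*Proof.* Compare $A=I$ with the rotation $A'$ through the angle $\theta=\tau/(2\sqrt T)\le1/2$. Every sign vector $S$ satisfies $\|(A-A')S\|_2^2\le2\theta^2$. Even if the sources are revealed, the Kullback–Leibler divergence between the two laws of the sample is at most $T\theta^2/\tau^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$.

The line through any column of $A$ makes an angle of at least $\theta$ with the line through any column of $A'$. Since $\theta/4<\sin(\theta/2)$, no estimate has error at most $\theta/4$ for both matrices. The two success events are thus disjoint, so they cannot both have probability at least $3/4$ under their respective laws. ∎

In this example $d$, $C$, $\kappa_{\min}$, $\sigma_{\min}$ and $\sigma_{\max}$ do not depend on $\tau$. The coefficient of $1/\sqrt T$ must therefore grow with $\|\Sigma\|_2$, however large $T$ is required to be.
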